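# Data-Based Initialization Succeeds Only on Mixtures of Poincaré Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to build a generative model is to estimate the score of a distribution and then run Langevin dynamics from a data point. This method, called data-based initialization, is known to work on mixtures of distributions that satisfy a Poincaré inequality. We prove the converse. If the method attains error $\varepsilon$ with $n\ge1/\varepsilon$ samples in time $T$, then all but $O(\varepsilon)$ of the target is a mixture of $O(n)$ components with Poincaré constant $O(\varepsilon^{-2}T\log n)$. The converse extends to every estimator. If any procedure can learn from $n$ samples and a score of accuracy $\delta$, then such a mixture exists with Poincaré constant $O(\delta^{-2}\log n)$. In this statement both dependences on $n$ are optimal, and the dimension plays no role. Consequently, under mild regularity, data-based initialization is optimal on each target up to polynomial factors. The converse also holds for Glauber dynamics and pseudolikelihood.

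## 1 Introduction

Generative modeling asks for a procedure that produces new samples from a distribution known only through data. One approach has two stages. The first stage fits local information. For a density on $\mathbb R^d$, this is the score, the gradient of the log-density, and it is fitted by score matching [9]. For a discrete distribution, it is the law of each coordinate given the others, and it is fitted by pseudolikelihood. The second stage runs a Markov process driven by this information, namely Langevin or Glauber dynamics.

Both stages have trouble with multimodal targets. The score says almost nothing about the relative weights of distant modes, and the dynamics rarely moves between them. Koehler, Heckett and Risteski [11] showed that the statistical efficiency of score matching is governed by isoperimetry. A remedy that goes back to contrastive divergence [7] is to start the dynamics at a randomly chosen data point. This is *data-based initialization*.

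Koehler and Vuong [13] proved that the remedy works for mixtures of strongly log-concave distributions. Polynomial bounds for more general mixtures were obtained independently by Huang, Mohanty, Rajaraman and Wu [8] and by Koehler, Lee and Vuong [12]. The latter authors showed that $\tilde O(k/\varepsilon^2)$ samples suffice for a mixture of $k$ smooth components satisfying a Poincaré inequality. Their argument uses a lower bound on the $(k+1)$th eigenvalue of the generator.

These are sufficient conditions, and they leave open which targets the method can actually handle. The eigenvalue condition is not necessary, because a set of negligible mass may contain any number of traps. Is the mixture structure necessary? If a target lacks it, could another dynamics, or an entirely different estimator, do better with the same score and data? This paper answers both questions.

### 1.1 Our Contributions

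We compare three quantities: the error of data-based initialization, the minimax risk of learning from an approximate score, and the mass that a small Poincaré mixture fails to cover.

- Theorem 1 bounds the minimax risk from above and below by the uncovered mass. It holds for each target separately and involves no dimension, smoothness constant or spectral hypothesis. The lower bound is our main result.
- Theorem 2 and Corollary 1 carry this over to data-based initialization. Its success forces the mixture structure. Conversely, if any estimator succeeds, then data-based initialization succeeds with the same order of samples at fixed accuracy.
- Proposition 2 shows that the number of components and the logarithm in Theorem 1 have the right order.

Section 2 defines the three quantities, and Section 3 states the results and discusses earlier work. Section 4 contains the proofs, and Section 5 gives the extremal examples.

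*Notation.* We write $\nu(f)=\int f\,d\nu$ and use $\|\cdot\|$ for the Euclidean norm. The logarithm $\log$ has base two, while $\ln$ and $\mathrm{KL}$ use base $e$. The letter $C$ denotes an absolute constant that may change from line to line. The support of a function is the set where it is nonzero.

## 2 Preliminaries

### 2.1 Dynamics and Poincaré Mixtures

We fix a probability measure $\mu$ in one of two settings. Each has a class $\mathcal A$ of test functions and an energy $\mathcal E_\nu$ for every finite measure $\nu\ll\mu$.

**(L)** The space is $\mathbb R^d$, and $\mu=e^{-U}dx$ with $U$ twice continuously differentiable. The class $\mathcal A$ consists of the bounded Lipschitz functions, and $\mathcal E_\nu(f)=\int\|\nabla f\|^2d\nu$.

**(G)** The space is $\Sigma^d$ for a finite alphabet $\Sigma$, and $\mu$ is positive. The class $\mathcal A$ consists of all functions, and
$$\mathcal E_\nu(f)=\sum_F\min_{t\in\mathbb R}\sum_{x\in F}(f(x)-t)^2\nu(x).$$
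Here $F$ ranges over the *lines*, the sets obtained by fixing all coordinates but one.

Let $P_t$ be the Markov semigroup generated by the closure of $\mathcal E_\mu$. It is Langevin dynamics in case (L), and Glauber dynamics with unit rate per coordinate in case (G). In both cases,
$$\sum_i\nu_i\le\mu\quad\Longrightarrow\quad\sum_i\mathcal E_{\nu_i}(f)\le\mathcal E_\mu(f).\tag{1}$$

Set $\mathrm{Var}_\nu(f)=\min_t\nu((f-t)^2)$. We call $\nu$ *$B$-Poincaré* if $\mathrm{Var}_\nu(f)\le B\,\mathcal E_\nu(f)$ for all $f\in\mathcal A$. Multiplying $\nu$ by a positive constant does not affect this property. The *mixture defect* of $\mu$ is
$$D(k,B)=\inf\Big\{1-\sum_{i=1}^k\nu_i(1)\ :\ \sum_{i=1}^k\nu_i\le\mu,\ \text{each $\nu_i$ is $B$-Poincaré}\Big\}.$$
Thus $D(k,B)$ is small when $\mu$ is a mixture of $k$ Poincaré components plus an arbitrary remainder of small mass.

### 2.2 Data-Based Initialization

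Let $\mu_n$ be the empirical measure of $n$ independent samples from $\mu$. For a Markov kernel $K$ with $\mu K=\mu$, define
$$\mathrm{Err}(n,K)=\mathbb E\,\mathrm{TV}(\mu_nK,\mu).$$
We call $K$ *$T$-local* if, for $X\sim\mu$ and $X'\sim K(X,\cdot)$,
$$\tfrac12\,\mathbb E(f(X)-f(X'))^2\le T\,\mathcal E_\mu(f)\qquad(f\in\mathcal A).$$

The kernel $P_T$ is $T$-local, by the spectral theorem and $1-e^{-T\lambda}\le T\lambda$. Locality does not require reversibility. Consider a process $(X_s,V_s)$ with $dX_s=V_s\,ds$ whose law at every time is $\mu\otimes N(0,I)$. The Cauchy–Schwarz inequality shows that the kernel from $X_0$ to $X_t$ is $(t^2/2)$-local. This covers underdamped Langevin dynamics and exact Hamiltonian Monte Carlo.

### 2.3 Learning from an Approximate Score

Now regard $\mu$ as the model returned by the first stage. The true distribution may be any member of
$$\mathcal N(\delta)=\big\{h\mu:\ h\in\mathcal A,\ \mu(h)=1,\ \tfrac12\le h\le\tfrac32,\ \mathcal E_\mu(h)\le\delta^2\big\}.$$
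For $\mu'=h\mu$ in this class, the score of $\mu$ is an accurate estimate of the score of $\mu'$:
$$\int\|\nabla\ln\mu'-\nabla\ln\mu\|^2d\mu'=\int\frac{\|\nabla h\|^2}{h}\,d\mu\le2\delta^2.$$
In case (G), the excess pseudolikelihood loss is likewise at most $2\delta^2$, since $\mathrm{KL}\le\chi^2$ on each line.

The *local minimax risk* is
$$R(n,\delta)=\inf_{\hat\mu}\ \sup_{\mu'\in\mathcal N(\delta)}\mathbb E\,\mathrm{TV}(\hat\mu,\mu').$$
The estimator $\hat\mu$ receives $n$ independent samples from $\mu'$. It knows $\mu$ completely and has unlimited computing time.

## 3 Approach and Results

### 3.1 Outline of the Decomposition

We divide $\mu$ into pieces while controlling the total Fisher information of the division. A large piece that cannot be divided cheaply satisfies a Poincaré inequality. Small disjoint pieces can be reweighted with little change in the score, and $n$ samples cannot reveal their weights. Hence, if the risk is small, most of the mass lies in large pieces.

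The difficulty is to obtain $O(n)$ pieces while losing only one logarithm. Step 1 produces a cheap division whose pieces may overlap heavily. Step 2 rounds the small pieces to disjoint ones. We alternate these steps for $O(\log\log n)$ rounds, and the costs of successive rounds form a convergent series. Step 3 converts the remaining small pieces into a statistical lower bound.

### 3.2 Results of the Analysis

**Theorem 1.** *In both settings, for all integers $n,k\ge1$ and all $\delta,B>0$,*
$$D\Big(2^{26}n,\ \frac{C\log(2n)}{\delta^2}\Big)\le88\,R(n,\delta)+\frac1n,\tag{2}$$
$$R(n,\delta)\le D(k,B)+\sqrt{k/n}+\delta\sqrt B.\tag{3}$$

To bound running times, put $I_t=\int\mathrm{KL}(P_t(x,\cdot)\,\|\,\mu)\,d\mu(x)$. In case (G), $I_0\le d\ln|\Sigma|$. In case (L), suppose that $\nabla^2U\succeq-LI$ with $L>0$. The log-Harnack inequality [21] states that
$$\mathrm{KL}(P_t(x,\cdot)\,\|\,P_t(y,\cdot))\le\frac{L\|x-y\|^2}{2(1-e^{-2Lt})}.$$
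By convexity, it gives $I_{1/L}\le2L\operatorname{tr}\mathrm{Cov}(\mu)$.

**Theorem 2.** *(a) Let $K$ be $T$-local, and let $\mu'_n$ be the empirical measure of $n$ samples from $\mu'\in\mathcal N(\delta)$. Then*
$$\mathbb E\,\mathrm{TV}(\mu'_nK,\mu')\le\tfrac32\,\mathrm{Err}(n,K)+\delta\sqrt{T/2}.$$
*In particular, the right side is an upper bound on $R(n,\delta)$.*

*(b) For all $t\ge0$ and $T>0$,*
$$\mathrm{Err}(n,P_{t+T})\le D(k,B)+\sqrt{k/n}+\sqrt{BI_t/T}.$$

Together, the theorems answer the questions of the introduction.

**Corollary 1.** *Let $0<\varepsilon<1$ and $n\ge1/\varepsilon$.*

*(a) If $\mathrm{Err}(n,K)\le\varepsilon$ for some $T$-local kernel $K$, then*
$$D\big(2^{26}n,\ C\varepsilon^{-2}T\log(2n)\big)\le200\varepsilon.$$

*(b) If $R(n,\delta)\le\varepsilon$, then $\mathrm{Err}(n',P_{t+T})\le91\varepsilon$ whenever $n'\ge Cn/\varepsilon^2$ and $T\ge CI_t\log(2n)/(\varepsilon\delta)^2$.*

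Consider a sequence of targets for which $I_t\le\mathrm{poly}(d)$ at some time $t\le\mathrm{poly}(d)$. The results show that the following properties are equivalent. In each, the bound is required for every $\varepsilon$, with $n,T,1/\delta,k,B$ polynomial in $d/\varepsilon$.

1. Data-based initialization succeeds: $\mathrm{Err}(n,P_T)\le\varepsilon$.
2. It succeeds with some $T$-local kernel in place of $P_T$.
3. Some estimator learns from an approximate score: $R(n,\delta)\le\varepsilon$.
4. The target is a Poincaré mixture up to a small remainder: $D(k,B)\le\varepsilon$.

### 3.3 Related Work

The closest results are those of [8, 12], which go from mixture structure to sampling guarantees. Inequality (3) and Theorem 2(b) go in the same direction, and we include their short proofs to complete the equivalence. Theorem 2(b) allows an arbitrary remainder, but its running time is polynomial in $1/\varepsilon$, whereas that of [12] is logarithmic. Its proof uses the entropy dissipation argument of Balasubramanian et al. [3] and Liu et al. [16].

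On the negative side, the lower bounds of [11] concern the score matching estimator in exponential families. Cao et al. [5] show that data-based initialization can fail when its samples were also used to fit the score; our samples are fresh. To our knowledge, no earlier result derives a mixture decomposition from the success of a sampler or an estimator.

Higher-order Cheeger inequalities [14], recently made sharp by Li [15], relate eigenvalues to disjoint sparse cuts. Oveis Gharan and Trevisan [18] partition a graph into fewer than $k$ parts of inner conductance $\Omega(\lambda_k/k^2)$, where $\lambda_k$ is the $k$th normalized Laplacian eigenvalue. Our hypothesis gives no control of $\lambda_k$.

Step 1 is a smooth version of the charging argument for recursive sparse cuts of Kannan, Vempala and Vetta [10]. With hard cuts, that argument passes through Cheeger's inequality and squares the factor $\delta^{-2}\log n$. Avoiding the square by means of buffers is an idea found in Makarychev et al. [17]. We also use the IMS localization formula [19], Maz'ya's truncation method [1], exponential clocks [4], and Assouad's method [20].

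## 4 Analysis of the Decomposition

### 4.1 Weights and Their Cost

A *network* is a pair $(\nu,\mathcal E)$ consisting of a finite measure $\nu\ll\mu$ and a form $\mathcal E$. In case (L), the form is $\mathcal E_\nu$. In case (G), it is any form
$$\mathcal E(f)=\sum_{\{x,y\}}c_{xy}(f(x)-f(y))^2,\qquad c_{xy}\ge0.$$
The *base network* is $(\mu,\mathcal E_\mu)$. In case (G), it has $c_{xy}=\mu(x)\mu(y)/\mu(F)$ for distinct $x,y$ on a line $F$, and $c_{xy}=0$ otherwise.

A *weight* is a function $q$ with $0\le q\le1$ and $\sqrt q\in\mathcal A$. Its *mass* is $\nu(q)$. It determines a new network $(q\nu,\mathcal E^q)$ and a *cost* $J(q)$. In case (L), these are
$$\mathcal E^q(f)=\int q\|\nabla f\|^2d\nu,\qquad J(q)=\mathcal E(\sqrt q).$$
In case (G), let $H(a,b)=2ab/(a+b)$, with $H(0,0)=0$. The form $\mathcal E^q$ has coefficients $c_{xy}H(q(x),q(y))$, and
$$J(q)=\sum_{\{x,y\}}c_{xy}\Big(\frac{q(x)+q(y)}2-H(q(x),q(y))\Big).$$
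In both cases, $\mathcal E^q$ is monotone in $q$.

**Lemma 1.** *(a) The cost is positively homogeneous, subadditive, and zero on constants. It satisfies $\mathcal E(\sqrt q)\le2J(q)$.*

*(b) For $\theta\in\mathcal A$ with values in $[0,\pi/2]$,*
$$J(q\cos^2\theta)+J(q\sin^2\theta)\le J(q)+\mathcal E^q(\theta).$$

*(c) For weights $q,a$ on the base network, $(\mathcal E^q)^a\le8\,\mathcal E_{qa\mu}$.*

The proof is a direct calculation and appears in the Appendix.

### 4.2 Step 1: An Overlapping Partition

**Lemma 2.** *Let $(\nu,\mathcal E)$ be a network of total mass one. Let $N\ge2$, $A\ge1$ and $\beta,\gamma>0$. There are finitely many weights $a_z$ with $\sum_za_z=1$, each labeled heavy or light, such that the following hold.*

*(a) Each heavy weight has mass at least $1/N$. For all $f\in\mathcal A$ with values in $[0,1]$, it satisfies*
$$\mathrm{Var}_{a_z\nu}(f)\le90A\beta\,\mathcal E^{a_z}(f)+\gamma.$$

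*(b) There are at least two light weights. Each has mass at most $3/N$ and positive infimum.*

*(c) We have $\sum_zJ(a_z)\le(\log N)/\beta$ and $\sum_z\nu(a_z\log(1/a_z))\le2(\log N)/A$.*

*Proof.* Give each finite partition of unity into weights the value
$$\sum_z\Big[\nu(a_z)\min\Big\{\log\frac1{\nu(a_z)},\log N\Big\}-A\,\nu\Big(a_z\log\frac1{a_z}\Big)-\beta J(a_z)\Big].$$
Every value is at most $\log N$, and the trivial partition has value zero. Choose a partition whose value is nonnegative and within $\gamma'=\gamma/6$ of the supremum. It satisfies (c), even without the factor two. Call a weight heavy if its mass is at least $2/N$, and light otherwise.

Fix a heavy weight $a$, and put $\lambda=a\nu$ and $m=\lambda(1)$. Let $\theta\in\mathcal A$ take values in $[0,\pi/2]$ and satisfy $\lambda(\theta>0)\le m/2$. Consider replacing $a$ by $a\cos^2\theta$ and $a\sin^2\theta$.

The second piece has mass $m'\le m/2$. Since $N\ge2/m$, its truncated logarithm is at least $1+\log(1/m)$. That of the first piece is at least $\log(1/m)$. Hence the first term of the value increases by at least $m'\ge\lambda(\theta=\pi/2)$.

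The entropy sum increases by the $\lambda$-integral of the binary entropy of $\sin^2\theta$, which is at most $\lambda(0<\theta<\pi/2)$. Lemma 1(b) bounds the increase in cost. Near-maximality therefore gives
$$\lambda(\theta=\pi/2)\le A\,\lambda(0<\theta<\pi/2)+\beta\,\mathcal E^a(\theta)+\gamma'.\tag{4}$$

Now let $f\in\mathcal A$ take values in $[0,1]$ and satisfy $\lambda(f>0)\le m/2$. Put $\rho=\sqrt{2A/(2A+1)}$ and $t_j=\rho^j$ for $j\ge0$. Define
$$f_j=\min\{(f-t_{j+1})_+,\ t_j-t_{j+1}\},\qquad\lambda_j=\lambda(f\ge t_j).$$
Apply (4) to $\theta=\frac\pi2f_j/(t_j-t_{j+1})$. Since $1-\rho\ge1/(6A)$, we obtain
$$(A+1)\lambda_j\le A\lambda_{j+1}+90A^2\beta\,t_j^{-2}\mathcal E^a(f_j)+\gamma'.$$

Multiply by $t_j^2$ and sum over $j$. With $S=\sum_jt_j^2\lambda_j$, we have
$$A\sum_jt_j^2\lambda_{j+1}\le(A+\tfrac12)S,\qquad\sum_j\mathcal E^a(f_j)\le\mathcal E^a(f),\qquad\sum_jt_j^2\le3A.$$
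The middle bound holds because the increments of the $f_j$ have a common sign and sum to the increment of $f$. It follows that $S/2\le90A^2\beta\,\mathcal E^a(f)+3A\gamma'$. Thus
$$\lambda(f^2)\le\sum_j(t_j^2-t_{j+1}^2)\lambda_{j+1}\le\frac S{2A}\le90A\beta\,\mathcal E^a(f)+3\gamma'.$$
For a general $f$ with values in $[0,1]$, subtract a $\lambda$-median and apply this bound to the positive and negative parts. Their energies sum to at most $\mathcal E^a(f)$, which proves (a).

Finally, append two light weights equal to zero. Multiply all weights by $1-\kappa$, and distribute the constant $\kappa$ equally among the light ones. The total cost does not increase, by Lemma 1(a), and the variance inequality in (a) is preserved. The masses and the entropy are continuous in $\kappa$. Hence all three assertions hold for small $\kappa>0$. ∎

### 4.3 Step 2: Rounding the Light Weights

From now on, masses and costs refer to the base network. Fix $B,\gamma>0$. Call a weight $g$ *good* if
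$$\mathrm{Var}_{g\mu}(f)\le B\,\mathcal E_{g\mu}(f)+\gamma\tag{5}$$
for all $f\in\mathcal A$ with values in $[0,1]$.

**Lemma 3.** *Let $q$ be a weight of mass $m>0$, and let $N\ge2$ and $0<b\le1$. Then $q$ is a finite sum of weights*
$$q=\sum_ig_i+\sum_zu_z+w$$
*with the following properties.*

*(a) Each $g_i$ is good and has mass at least $m/N$.*

*(b) The $u_z$ have disjoint supports and masses at most $mN^{-1/3}$.*

*(c) $\mu(w)\le(21b+9N^{-1/3})\,m$.*

*(d) $\sum_zJ(u_z)+J(w)\le J(q)+Cm(\log N)/(Bb^3)$.*

*Proof.* Apply Lemma 2 to the network $(q\mu/m,\mathcal E^q/m)$ with $A=1/b$ and $\beta=Bb/720$. Let the $g_i$ be the products $qa_z$ for heavy $z$. Lemma 1(c) gives (a). Lemmas 1(a) and 2(c) give
$$\sum_z\mathcal E^q(\sqrt{a_z})\le\Lambda:=2m(\log N)/\beta.\tag{6}$$

Let $v$ be the vector of the functions $\sqrt{a_z}$ for light $z$. The part of $q$ that remains is $q'=q\|v\|^2$. Write $\|v\|=\sin\varphi$ with $0\le\varphi\le\pi/2$. The point $(\cos\varphi,\sin\varphi)$ is a $1$-Lipschitz function of the full unit vector $(\sqrt{a_z})_z$, so $\varphi$ is a $(\pi/2)$-Lipschitz function of it. By Lemma 1(b) and (6),
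$$J(q')\le J(q)+3\Lambda.\tag{7}$$

In the rest of the proof, $z$ ranges over the light labels. Take independent exponential variables $\xi_z$ of mean one, and define
$$s_z=\ln\frac{v_z^2}{\xi_z},\qquad\theta_z=\frac\pi2\min\Big\{1,\frac{(s_z-\max_{z'\ne z}s_{z'})_+}{b}\Big\},\qquad u_z=q'\sin^2\theta_z.$$
The $\theta_z$ belong to $\mathcal A$ by Lemma 2(b), and they have disjoint supports. Put $r_z=v_z^2/\|v\|^2$. At each point and for every real $t$, a comparison of two exponential variables gives
$$\Pr\Big(s_z\ge\max_{z'\ne z}s_{z'}+t\Big)=\frac{r_z}{r_z+e^t(1-r_z)}.\tag{8}$$
Taking $t=b$ and $t=0$, and noting that $q'r_z=qa_z$, we get
$$(1-b)\,qa_z\le\mathbb E\,u_z\le qa_z.\tag{9}$$
Discard each $u_z$ of mass greater than $mN^{-1/3}$. Let $w$ be $q'$ minus the sum of the retained ones. Equivalently, $w=q'\prod\cos^2\theta_z$, with the product over retained labels. Then (b) holds.

*The mass of $w$.* There are three contributions.

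- By (9), the expected mass of $q'-\sum_{\text{all }z}u_z$ is at most $bm$.
- By (9) and the entropy bound in Lemma 2(c), the parts of the $u_z$ on the sets $\{a_z<N^{-1/3}\}$ have total expected mass at most $6bm$.
- Put $m_z=\mu(qa_z)\le3m/N$. The part of $u_z$ on $\{a_z\ge N^{-1/3}\}$ always has mass at most $N^{1/3}m_z$. By Markov's inequality, $u_z$ is discarded with probability at most $3N^{-2/3}$. These parts therefore contribute at most $3N^{-1/3}m$ in expectation.

Consequently,
$$\mathbb E\,\mu(w)\le(7b+3N^{-1/3})\,m.\tag{10}$$

*The cost.* Regard $\theta=(\theta_z)_z$ as a function of a positive vector $v$. At any fixed $v$, it is almost surely differentiable. Its derivative vanishes unless the two largest values of $s_z$ differ by less than $b$. Hence, in a direction $\dot v$,
$$\|\dot\theta\|^2\le\frac{\pi^2}{2b^2}\sum_z\Big(\frac{2\dot v_z}{v_z}\Big)^2\mathbf 1\Big\{s_z\ge\max_{z'\ne z}s_{z'}-b\Big\}.$$
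By (8), the event in the $z$th term has probability at most $e\,r_z$. Therefore
$$\mathbb E\|\dot\theta\|^2\le\frac{54\|\dot v\|^2}{b^2\|v\|^2}.\tag{11}$$
We claim that
$$\mathbb E\sum_z\mathcal E^{q'}(\theta_z)\le216\Lambda/b^2.\tag{12}$$
In case (L), this follows from (6), (11) and the chain rule.

In case (G), fix $x,y$. Put $\alpha=\max\{\|v(x)\|,\|v(y)\|\}$ and $\Delta=\|v(x)-v(y)\|$. If $\Delta\le\alpha/2$, every point of the segment from $v(x)$ to $v(y)$ has norm at least $\alpha/2$. Integrating (11) along it gives
$$\mathbb E\|\theta(x)-\theta(y)\|^2\le\frac{216\Delta^2}{b^2\alpha^2}.$$
If $\Delta>\alpha/2$, the same bound holds because $\|\theta(x)-\theta(y)\|^2\le\pi^2/2$. Also, $H(q'(x),q'(y))\le\alpha^2H(q(x),q(y))$. Summing over pairs and using (6) proves (12).

By Markov's inequality, there is an outcome in which the quantities in (10) and (12) are both at most three times the stated bounds. Fix such an outcome. It satisfies (c).

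Split the retained $u_z$ from $q'$ one at a time. Their supports are disjoint, so the current remainder equals $q'$ on the support of the next $\theta_z$. It is at most $q'$ elsewhere. Lemma 1(b) thus yields
$$\sum_zJ(u_z)+J(w)\le J(q')+\sum_z\mathcal E^{q'}(\theta_z).$$
Together with (7), this proves (d). ∎

We next repeat Lemma 3 until the disjoint pieces are small.

**Proposition 1.** *Let $n\ge1$ and $M=2^{26}n$. Every weight $q$ is a finite sum of weights $\sum_ig_i+\sum_zu_z+w$ with the following properties. The $g_i$ are good and have masses at least $1/M$. The $u_z$ have disjoint supports and masses at most $1/(4n)$. Moreover, for an absolute constant $C_1$,*
$$\mu(w)\le\frac{\mu(q)}4,\qquad\sum_zJ(u_z)+J(w)\le J(q)+\frac{C_1\,\mu(q)\log(2n)}B.$$

*Proof.* Put $N_0=2^{24}$ and $N_j=N_{j-1}^{3/2}$. Let $\ell$ be the least index with $N_\ell\ge M$, so that $\log N_\ell\le\frac32\log M$. Set
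$$b_j=\frac1{400(\ell+1-j)^2}.$$

We perform rounds $j=\ell,\ell-1,\ldots,1$. At the start of round $j$, there is a family of *active* weights with disjoint supports and masses at most $N_j/M$. Initially, $q$ is the only active weight.

In round $j$, apply Lemma 3 to every active weight of mass $m>N_{j-1}/M$, with $N=mM$ and $b=b_j$. Set aside the good weights, whose masses are at least $m/N=1/M$. Add the remainder to $w$, and replace the active weight by its disjoint pieces. These have masses at most $N^{2/3}/M\le N_{j-1}/M$, as the next round requires. After the last round, the active masses are at most $N_0/M=1/(4n)$.

The total active mass never exceeds $\mu(q)$. Hence
$$\mu(w)\le\mu(q)\sum_{j=1}^{\ell}\big(21b_j+9N_{j-1}^{-1/3}\big)\le\mu(q)\Big(\frac18+\frac18\Big).$$
By Lemma 3(d) and subadditivity, the total cost increases by at most
$$\frac{C\mu(q)}B\sum_{j=1}^\ell\frac{\log N_j}{b_j^3}\le\frac{C\mu(q)\log M}B\sum_{i\ge0}\Big(\frac23\Big)^i(i+1)^6.$$
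The series converges, and $\log M\le C\log(2n)$. ∎

### 4.4 Step 3: Small Pieces Cannot Be Learned

**Lemma 4.** *Let $u_z$ be finitely many weights with disjoint supports and masses $m_z\le1/(4n)$. If $\sum_zJ(u_z)\le\delta^2$, then*
$$\sum_zm_z\le22\,R(n,\delta)+\frac1{4n}.$$

*Proof.* For a sign vector $\sigma$, put
$$h_\sigma=1+\frac14\sum_z\sigma_z(u_z-m_z),\qquad\mu_\sigma=h_\sigma\mu.$$
The function $h_\sigma$ has mean one and takes values in $[\frac12,\frac32]$. Any two points meet at most two of the supports. Using this fact, $u_z\le1$ and Lemma 1(a), we get
$$\mathcal E_\mu(h_\sigma)\le\frac18\sum_z\mathcal E_\mu(u_z)\le\frac12\sum_z\mathcal E_\mu(\sqrt{u_z})\le\delta^2.$$
Thus $\mu_\sigma\in\mathcal N(\delta)$.

Let $S_z$ be the support of $u_z$. All labels except at most one satisfy $\mu(S_z)\le1/2$. Fix such a label, and let $\sigma,\sigma'$ differ only there. Then
$$|\mu_\sigma(S_z)-\mu_{\sigma'}(S_z)|\ge\frac{m_z}4,\qquad\chi^2(\mu_\sigma\|\mu_{\sigma'})\le\frac{m_z}2\le\frac1{8n}.$$
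By Pinsker's inequality, the two laws of the $n$ samples have total variation distance at most $1/4$. For any estimator, the expected errors of $\hat\mu(S_z)$ under the two laws therefore sum to at least $3m_z/16$. Averaging over all $\sigma$ gives
$$\mathbb E\,|\hat\mu(S_z)-\mu_\sigma(S_z)|\ge\frac{3m_z}{32}.$$
The sets $S_z$ are disjoint, so $\mathrm{TV}(\hat\mu,\mu_\sigma)$ is at least half the sum of these errors. Hence $R(n,\delta)\ge\frac3{64}\big(\sum_zm_z-\frac1{4n}\big)$. ∎

### 4.5 Proofs of Theorems 1 and 2 and Corollary 1

*Proof of (2).* Take $B=2C_1\log(2n)/\delta^2$, fix $\gamma>0$, and start with $q_0=1$. Given $q_t$, stop if $\mu(q_t)\le1/n$. Otherwise, apply Proposition 1 to $q_t$, and stop if $\sum_z\mu(u_z)\ge\mu(q_t)/4$. If neither condition holds, set aside the good weights and put $q_{t+1}=\sum_zu_z+w$.

Each continuation at least halves the mass, so the procedure stops. Since $J(1)=0$, at every stage
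$$\sum_zJ(u_z)+J(w)\le\frac{C_1\log(2n)}B\sum_{t\ge0}2^{-t}=\delta^2.$$
Lemma 4 therefore applies when the second stopping condition holds. Under either condition, the final weight has mass at most
$$\eta:=88R(n,\delta)+1/n.$$
The good weights set aside sum to $1-q_t$, and each has mass at least $1/M$. We have found at most $M$ good weights whose sum is at most one and whose total mass is at least $1-\eta$.

It remains to remove $\gamma$. Pad the list with zeros to length $M$, let $\gamma\to0$, and pass to a subsequence along which every entry converges weak-$*$ in $L^\infty(\mu)$. The limits $g_i$ are nonnegative, have sum at most one, and have total mass at least $1-\eta$.

For fixed $f\in\mathcal A$, both $\mathrm{Var}_{g\mu}(f)$ and $\mathcal E_{g\mu}(f)$ are continuous under this convergence. Indeed, the variance equals $\mu(gf^2)-\mu(gf)^2/\mu(g)$, and it tends to zero if $\mu(g)$ does. The energy is $\mu(g\|\nabla f\|^2)$ in case (L) and a finite sum of variances in case (G). Passing to the limit in (5) and rescaling $f$ shows that each $g_i\mu$ is $B$-Poincaré. ∎

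*Proof of (3).* Let $\nu_i=g_i\mu$, for $1\le i\le k$, be $B$-Poincaré measures with $\sum_i g_i\le1$. Put $g_0=1-\sum_{i\ge1}g_i$, $\nu_0=g_0\mu$ and $\eta=\nu_0(1)$. Omitting terms of mass zero, define the kernel
$$\Pi(x,\cdot)=\sum_{i=0}^kg_i(x)\,\frac{\nu_i}{\nu_i(1)}.$$
It satisfies $\mu\Pi=\mu$, and we record two further properties.

First, let $h$ be a probability density with respect to $\mu$, and let $\bar h_i$ be its average under $\nu_i$. Then
$$\mathrm{TV}((h\mu)\Pi,h\mu)\le\frac12\sum_{i=0}^k\nu_i(|h-\bar h_i|).\tag{13}$$
Second, let $\alpha$ be the average of $n$ independent, identically distributed random probability measures with mean $\bar\alpha$. The variance of $\alpha(g_i)$ is at most $\bar\alpha(g_i)/n$. Hence
$$\mathbb E\,\mathrm{TV}(\alpha\Pi,\bar\alpha\Pi)\le\frac12\sum_{i=0}^k\sqrt{\bar\alpha(g_i)/n}\le\sqrt{k/n}.\tag{14}$$

For $\mu'=h\mu\in\mathcal N(\delta)$, use the estimator $\mu'_n\Pi$. The term $i=0$ in (13) is at most $\eta$. By the Cauchy–Schwarz inequality and (1), the other terms sum to at most
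$$\Big(\sum_{i\ge1}\mathrm{Var}_{\nu_i}(h)\Big)^{1/2}\le\delta\sqrt B.$$
Add (14) and take the infimum over the $\nu_i$. ∎

*Proof of Theorem 2.* (a) Write $\mu'=h\mu$. For every measurable set $S$,
$$\mu'K(S)-\mu'(S)=\mathbb E[(h(X)-h(X'))\mathbf 1_S(X')].$$
Locality gives $\mathrm{TV}(\mu'K,\mu')\le\frac12\mathbb E|h(X)-h(X')|\le\delta\sqrt{T/2}$.

Since $h\le3/2$, we can write $\mu=\frac23\mu'+\frac13\mu''$ for a probability measure $\mu''$. Generate $\mu_n$ from $\mu'_n$ by replacing each sample, independently with probability $1/3$, by a sample from $\mu''$. Conditionally on the original samples, the mean of $\mu_nK-\mu$ is $\frac23(\mu'_nK-\mu'K)$. Jensen's inequality yields
$$\mathbb E\,\mathrm{TV}(\mu'_nK,\mu'K)\le\tfrac32\,\mathrm{Err}(n,K).$$
The triangle inequality proves (a).

(b) We may assume $I_t<\infty$. For $s\ge t$, let $h_s$ be the density of $\mu_nP_s$ with respect to $\mu$. The entropy dissipation inequality for symmetric Markov semigroups [2, 6] states that
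$$4\int_t^{t+T}\mathcal E_\mu(\sqrt{h_s})\,ds\le\mathrm{KL}(\mu_nP_t\|\mu).$$
By convexity, the right side has expectation at most $I_t$. Thus some deterministic $s\in[t,t+T]$ satisfies $\mathbb E\,\mathcal E_\mu(\sqrt{h_s})\le I_t/(4T)$.

Take $\nu_i$ and $\Pi$ as in the proof of (3), and apply (13) to $h=h_s$. The term $i=0$ contributes at most $\nu_0(h)$, whose expectation is $\eta$. For $i\ge1$, factor $h(x)-h(y)$ as a difference of squares. The Cauchy–Schwarz inequality gives
$$\nu_i(|h-\bar h_i|)\le\frac1{\nu_i(1)}\iint|h(x)-h(y)|\,d\nu_i\,d\nu_i\le\sqrt{8\,\mathrm{Var}_{\nu_i}(\sqrt h)\,\nu_i(h)}.$$
The inequality $\sum_{i\ge1}\mathrm{Var}_{\nu_i}(f)\le B\mathcal E_\mu(f)$ extends from $\mathcal A$ to the domain of the closed form. Hence the terms $i\ge1$ contribute at most $(2B\mathcal E_\mu(\sqrt h))^{1/2}$ to (13).

Take expectations, and use (14) with $\alpha=\mu_nP_s$ and $\bar\alpha=\mu$. This gives
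$$\mathrm{Err}(n,P_s)\le\eta+\sqrt{k/n}+\sqrt{BI_t/T}.$$
The error is nonincreasing in time, so (b) follows. ∎

*Proof of Corollary 1.* For (a), take $\delta=\varepsilon/\sqrt T$. Theorem 2(a) gives $R(n,\delta)\le2.21\varepsilon$, and (2) gives the claim. For (b), inequality (2) gives $D(k,B)\le89\varepsilon$ with $k=2^{26}n$ and $B=C\log(2n)/\delta^2$. Substitute these values into Theorem 2(b). ∎

## 5 Optimality of the Bounds

The next examples show that, at fixed small risk, neither parameter on the left side of (2) can be reduced by more than a constant factor. The logarithm is needed even if polynomially many components are allowed.

**Proposition 2.** *Consider case (L), and fix $0<\varepsilon<1$.*

*(a) Let $k=\lfloor\varepsilon^2n\rfloor\ge2$ and $B>0$. There is a target with $R(n,\varepsilon)\le2\varepsilon$ and $D(\lfloor k/2\rfloor,B)\ge1/3$.*

*(b) Let $\mu=N(0,I_d)$ with $d\ge\log(1/\varepsilon)$. Put $\delta=\varepsilon\sqrt d$ and $n=\lceil4^d/\varepsilon^2\rceil$. Then $R(n,\delta)\le2\varepsilon$. For every $a\ge1$ there is $c_a>0$, depending only on $a$, such that $k\le n^a$ and $D(k,B)<1/2$ imply*
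$$B\ge c_a\varepsilon^2\,\frac{\log n}{\delta^2}.$$

*Proof.* Applying the Poincaré inequality to truncated coordinates shows that every coordinate has variance at most $B$ under a $B$-Poincaré probability measure.

(a) Take the uniform mixture of $k$ unit Gaussians on the line with widely separated means. Then $D(k,1)=0$, and (3) bounds the risk. By Chebyshev's inequality, a $B$-Poincaré measure $\nu\le\mu$ has at least $9/10$ of its mass in an interval of length $2\sqrt{10B}$. For large separation, each such interval has $\mu$-measure at most $1.2/k$. Hence $\nu(1)\le4/(3k)$, and $\lfloor k/2\rfloor$ components cover mass at most $2/3$.

(b) Estimate the coefficients of $h$ in the orthonormal Hermite basis, up to degree $d$, by sample averages. There are at most $4^d$ coefficients, and each estimate has variance at most $3/(2n)$. The omitted part of $h$ has squared norm at most $\mathcal E_\mu(h)/d\le\varepsilon^2$. The expected squared $L^2(\mu)$ error is therefore at most $2.5\varepsilon^2$. Replacing the estimate by a nearly closest probability density in $L^1(\mu)$ gives $R(n,\delta)\le2\varepsilon$.

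If $D(k,B)<1/2$, some $B$-Poincaré measure $\nu\le\mu$ has mass at least $1/(2k)$. At least half of that mass lies in a ball of radius $\sqrt{2Bd}$. The ball has volume at most $(4\pi eB)^{d/2}$, so its Gaussian measure is at most $(2eB)^{d/2}$. Thus
$$B\ge\frac{(4k)^{-2/d}}{2e}.$$
Since $k\le n^a$ and $n\le16^d$, the right side is at least a positive constant depending only on $a$. Finally, $\varepsilon^2(\log n)/\delta^2\le4$. ∎

## 6 Discussion and Future Research

The mixture hypothesis used in earlier analyses of data-based initialization is necessary, up to a remainder of small mass. No change of estimator avoids it. Three questions remain.

- Proposition 2 shows that the logarithm is necessary for general estimators. We have not determined whether it is necessary in Corollary 1(a) when $K=P_T$.
- Our decomposition is existential. Data-based initialization does not need to find it, but an efficient construction from samples and scores would give a clustering method with a Poincaré guarantee for every cluster.
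- Diffusion models estimate scores at many noise levels, so they use more information than the class $\mathcal N(\delta)$ describes. It would be useful to have a similar characterization when scores are available at only a few noise levels.

## Appendix: Proof of Lemma 1

In case (L), subadditivity follows from
$$\|\nabla\sqrt{q+q'}\|^2\le\|\nabla\sqrt q\|^2+\|\nabla\sqrt{q'}\|^2.$$
The product rule gives equality in (b), and $(\mathcal E^q)^a=\mathcal E_{qa\mu}$. The other assertions are immediate.

Consider case (G). The function $H$ is concave and positively homogeneous, so $J$ is subadditive and positively homogeneous. Moreover,
$$\frac{s+t}2-H(s,t)=\frac{(s-t)^2}{2(s+t)}\ge\frac{(\sqrt s-\sqrt t)^2}2.$$
This proves (a).

For (b), the Cauchy–Schwarz inequality gives
$$H(s\cos^2\alpha,t\cos^2\alpha')+H(s\sin^2\alpha,t\sin^2\alpha')\ge H(s,t)\cos^2(\alpha-\alpha').$$
Use $\cos^2u\ge1-u^2$ and sum over pairs.

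For (c), put $g=qa$. Since $H(s,t)\le2\min\{s,t\}$,
$$H(q(x),q(y))\,H(a(x),a(y))\le4\min\{g(x),g(y)\}.$$
For any real $t$,
$$\min\{g(x),g(y)\}(f(x)-f(y))^2\le2g(x)(f(x)-t)^2+2g(y)(f(y)-t)^2.$$
Multiply by $4\mu(x)\mu(y)/\mu(F)$ and sum over the unordered pairs in a line $F$. The result is at most $8\sum_{x\in F}g(x)\mu(x)(f(x)-t)^2$. Minimizing over $t$ and summing over lines proves (c). ∎
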